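# Local Minima of the Integrated Reconstruction Error and Global Convergence of Constrained Projection Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integrated reconstruction error (IRE) is known to have the ordered principal eigenvectors as its global minimizer. In this paper we determine all of its stationary points and all of its local minimizers, for any positive weights and any nonzero covariance matrix. Non-global local minimizers exist exactly when the covariance matrix is singular. Gradient descent with a small step almost always avoids them if the null-space part of the initial matrix has norm below $\sqrt2$, and this constant is sharp. We then prove that the constrained projection approximation (COPA) algorithm needs no such restriction. Its normalized iterates converge to a global minimizer from almost every initial matrix, and we find the exact rate when the leading eigenvalues are distinct.

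**Keywords:** Alternating least squares, global convergence, local minima, principal component analysis, reconstruction error.

## 1. Introduction

Principal component analysis (PCA) is often posed as the minimization of a reconstruction error. Let $X\in\mathbb R^{m\times N}$ be a centered data matrix. Let $C=XX^\top$ have rank $r\ge1$, eigenvalues $\lambda_1\ge\dots\ge\lambda_m\ge\lambda_{m+1}:=0$ and orthonormal eigenvectors $u_1,\dots,u_m$. For $W=[w_1\cdots w_n]\in\mathbb R^{m\times n}$ with $n\le m$, the error $\|X-WW^\top X\|_F^2$ identifies only the principal subspace (Yang, 1995).

Choi, Ahn and Cichocki (2006) removed this ambiguity by summing the errors of $n$ nested models. Their main theorem states that, for distinct eigenvalues, this sum is minimized only at $U_1=[u_1\cdots u_n]$, up to column signs. They also derived the COPA algorithm, but analyzed only its triangular limit COPAL.

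The description of the global minimizers has since reappeared for nested orbital minimization (Ryu et al., 2025) and for dendritic autoencoders (Schreiber et al., 2026). It has analogues for untied encoders and decoders (Rippel et al., 2014; Talukder et al., 2026).

More is known for related objectives. For the untied nested error with equal weights, Oftadeh et al. (2020) found the stationary points and showed, under nondegeneracy assumptions, that local minima are global. Bao et al. (2020) studied its conditioning. For the tied error without nesting, local minima are global when $C$ is positive definite (Lu and Thicke, 2017). For singular $C$, Golikov et al. (2026, Proposition C.29) showed that matrices with $CW=0$ and $W^\top W\succ2I$ are non-global local minimizers of that error. They also found trapping by such points in a high-dimensional limit of gradient flow.

On the algorithmic side, global convergence is known for triangular schemes, in which no column is influenced by later ones (Gao et al., 2021). It is also known for alternating least squares without nesting, which reduces to subspace iteration (Oseledets et al., 2018). These results do not determine the limits of the columns of COPA, which are all coupled.

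In this paper we extend the main theorem of Choi et al. from global minimizers to all stationary points and local minimizers, with no assumption on rank or multiplicities (Theorem 1). We then show when the global minimizer is reached by gradient descent (Theorem 2) and by COPA (Theorem 3). The singular case is our main concern. It occurs whenever $N\le m$, and in Examples 2 and 3 of Choi et al.

## 2. Integrated Reconstruction Error

**DEFINITION 1** (IRE; Choi et al., 2006). *Let $\alpha_1,\dots,\alpha_n>0$, and let $E_i$ be the $n\times n$ diagonal matrix with $i$ leading ones followed by zeros. The IRE is*
$$\mathcal J(W)=\sum_{i=1}^n\alpha_i\mathcal J_i(W),\qquad \mathcal J_i(W)=\|X-WE_iW^\top X\|_F^2 .$$

Put $s_j=\sum_{i\ge j}\alpha_i$, so that $s_1>\dots>s_n>s_{n+1}=0$. Put $\Sigma=\operatorname{diag}(s_1,\dots,s_n)$ and $\Gamma_{jl}=s_{\max(j,l)}$. With $G=W^\top W$, $H=W^\top CW$ and $\odot$ the Hadamard product, expanding the squares gives
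$$\mathcal J=s_1\operatorname{tr}C-2\operatorname{tr}(\Sigma H)+\langle\Gamma\odot G,H\rangle,\tag{1}$$
$$\tfrac12\nabla\mathcal J=CW(\Gamma\odot G-2\Sigma)+W(\Gamma\odot H).\tag{2}$$

**DEFINITION 2.** *Column $j$ is* active *if $Cw_j\ne0$, and* idle *otherwise. The corresponding index sets are $\mathcal A$ and $\mathcal I$. We write $p=|\mathcal A|$ and $\mu_j=w_j^\top Cw_j$. For $1\le j\le n+1$, the matrix $K_j$ is indexed by the idle columns before $j$:*
$$[K_j]_{bc}=(s_{\max(b,c)}-s_j)\,[G-2I]_{bc},\qquad b,c\in\mathcal I,\quad b,c<j.$$
*An empty matrix counts as positive definite.*

**THEOREM 1** (Main Theorem).

*(a) $W$ is stationary if and only if its active columns are orthonormal eigenvectors of $C$. The idle columns may be any vectors in $\ker C$.*

*(b) A stationary point is a global minimizer if and only if $\mu_j=\lambda_j$ for $j=1,\dots,n$.*

*(c) A stationary point is a local minimizer if and only if both of the following hold:*

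- *(i) the numbers $\mu_j$, $j\in\mathcal A$, listed by increasing $j$, are $\lambda_1,\dots,\lambda_p$;*
- *(ii) $K_j\succ0$ for every $j\in\mathcal A$, and also $K_{n+1}\succ0$ if $p<r$.*

*(d) If all idle columns of a stationary point have norm below $\sqrt2$, then either it is a global minimizer or its Hessian has a negative eigenvalue.*

*(e) Non-global local minimizers exist if and only if $C$ is singular. If $n\le r<m$, each of the $2^n$ subsets of $\{1,\dots,n\}$ is the active set of a local minimizer.*

*Proof.* See Appendix A.

**Remarks:**

- Part (b) is the known result. For $\lambda_1>\dots>\lambda_{n+1}$ it gives $w_j=\pm u_j$.
- Part (c) leaves no undecided case, although the Hessian is singular at every non-global local minimizer.
- The constant 2 in $K_j$ is the one found by Golikov et al. (2026) without nesting and with all columns idle. Nesting creates additional local minimizers (Example 1).

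## 3. Iterative Algorithms

Let $\Pi$ be the orthogonal projector onto $\ker C$. We first consider gradient descent,
$$W_{(k+1)}=W_{(k)}-\eta\nabla\mathcal J(W_{(k)}).\tag{3}$$

**THEOREM 2.** *Let $R>0$. There is an $\eta_0>0$, depending only on $R$, the weights and the nonzero eigenvalues of $C$, such that the following hold for each $\eta\in(0,\eta_0]$.*

*(a) If $\|W_{(0)}\|_F\le R$, then (3) converges to a stationary point. For almost every such $W_{(0)}$ with $\|\Pi W_{(0)}\|_2<\sqrt2$, the limit is a global minimizer.*

*(b) If $n\le r<m$ and $R^2>n+1$, then $\sqrt2$ cannot be replaced by any larger number in (a).*

*(c) Fix $n$, the weights and the nonzero eigenvalues, and let $m\to\infty$. Let $W_{(0)}$ have independent $\mathcal N(0,\tau^2/m)$ entries, where $0<\tau\sqrt n<R$. With probability tending to one, the limit is a global minimizer if $\tau<\sqrt2$, and has no active column if $\tau>\sqrt2$.*

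*Proof.* See Appendix B.

The COPA update of Choi et al. (2006, Eqs. (5) and (7)) is
$$W_{(k+1)}=CW_{(k)}\Sigma\left[\Gamma\odot\left(W_{(k)}^\top CW_{(k)}\right)\right]^{-1}.\tag{4}$$
It sends $U_1D$ to $U_1D^{-1}$ for invertible diagonal $D$, so the column lengths need not converge. We therefore write $\widehat W_{(k)}$ for $W_{(k)}$ with its columns normalized. Define
$$z(t,\rho)=\frac{(1-t)\rho+\sqrt{(1-t)^2\rho^2+4t}}{2}.$$

**THEOREM 3.** *Let $n\le r$, and let the positive weights be arbitrary.*

*(a) Whenever $CW_{(0)}$ has rank $n$, the iteration (4) is well defined and $\widehat W_{(k)}$ converges. The columns of the limit $\widehat W$ are orthonormal eigenvectors of $C$ with positive eigenvalues.*

*(b) For almost every $W_{(0)}$, the limit is a global minimizer of the IRE.*

*(c) If $\lambda_1>\dots>\lambda_{n+1}$, then for almost every $W_{(0)}$,*
$$\limsup_{k\to\infty}\|\widehat W_{(k)}-\widehat W\|_F^{1/k}=\rho_*:=\max\left\{\frac{\lambda_{n+1}}{\lambda_n},\ \max_{i<n}z\!\left(\frac{s_{i+1}}{s_i},\frac{\lambda_{i+1}}{\lambda_i}\right)\right\}<1.\tag{5}$$

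*Proof.* See Appendix C.

**Remarks:**

- For $\alpha_i=\beta^{i-1}$, the ratio $s_{i+1}/s_i=1-(1+\beta+\dots+\beta^{n-i})^{-1}$ increases with $\beta$. Hence $\rho_*$ is nondecreasing in $\beta$, and it tends to $\max_{i\le n}\lambda_{i+1}/\lambda_i$ as $\beta\to0$. This proves, for the asymptotic rate, the trend that Choi et al. observed in their Example 2.
- For $0<t,\rho<1$ we have $(1-z)(1+t/z)=(1-t)(1-\rho)$ and $0<t/z<1$. Equal weights with $n\ge2$ therefore give $1-\rho_*\le(1-\lambda_2/\lambda_1)/n$. Weights with $\alpha_{i+1}\le\alpha_i/2$ give $1-\rho_*\ge\frac14\min_{i\le n}(1-\lambda_{i+1}/\lambda_i)$, with no factor $1/n$.

## 4. Numerical Examples

The values below are evaluated from the theorems. They are not simulation results.

### 4.1. Example 1

Let $C=\operatorname{diag}(1,0)$. For $n=1$ and $w=(x,y)^\top$ we have $\mathcal J_1=1+x^2(x^2+y^2-2)$. Thus $(0,y)^\top$ is a local minimizer exactly when $y^2>2$, in agreement with Theorem 1.

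Now take $n=2$, $\alpha_1=\alpha_2=1$ and $W=[\tau u_2\ \ \tau u_2]$. Then
$$K_3=\begin{bmatrix}2\tau^2-4&\tau^2\\ \tau^2&\tau^2-2\end{bmatrix},$$
so $W$ is a local minimizer of the IRE exactly when $\tau^2>4+2\sqrt2$. It is never a local minimizer of the ordinary error $\mathcal J_2$, because $G-2I$ has the eigenvalue $-2$.

### 4.2. Example 2

Let $n=3$, $(\lambda_1,\dots,\lambda_4)=(8,4,2,1)$ and $\alpha_i=\beta^{i-1}$. Table I lists the rate (5).

*Table I. Convergence factor of COPA.*

| $\beta$ | 1 | 0.5 | 0.1 | $\to0$ |
|---|---|---|---|---|
| $\rho_*$ | 0.904 | 0.813 | 0.612 | 0.5 |

## 5. Conclusions

We have classified the stationary points and local minimizers of the IRE for every nonzero covariance matrix. Singular data produce non-global local minimizers, and gradient descent is protected from them below a sharp initialization threshold. COPA reaches a global minimizer from almost every start, for all positive weights. The rate obtained is asymptotic, and we have not bounded the length of the initial transient.

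## Appendix A: Proof of Main Theorem

The matrix $\Gamma=\sum_i\alpha_i(E_i\mathbf 1)(E_i\mathbf 1)^\top$ is positive definite. By the Schur product theorem,
$$M\odot M'\succeq\lambda_{\min}(M)\operatorname{diag}(M')\qquad\text{for }M,M'\succeq0.\tag{6}$$

**Part (a).** Let $W$ be stationary. Put $W_i=[w_1\cdots w_i]$ and $P_i=W_iW_i^\top$. We use a direction along which no $\mathcal J_i$ increases. It is the averaged rule of Oja and Karhunen (1985) for white input.

Let $S$ be the upper triangular matrix with $S+S^\top=I-G$, and let $S_i$ be its leading $i\times i$ block. The first $i$ columns of $W(I+\epsilon S)$ are $W_i(I+\epsilon S_i)$. Hence, at $\epsilon=0$,
$$\dot P_i=W_i(I-W_i^\top W_i)W_i^\top=P_i-P_i^2 .$$
Since $\mathcal J_i=\operatorname{tr}[C(I-P_i)^2]$, we obtain
$$\langle\nabla\mathcal J,WS\rangle=-2\sum_i\alpha_i\|C^{1/2}(I-P_i)W_i\|_F^2 .$$
Stationarity gives $C(I-P_i)w_l=0$ for all $l\le i$.

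For $l<j$, subtracting the equations for $i=j$ and $i=j-1$ gives $(w_j^\top w_l)Cw_j=0$. So an active $w_j$ is orthogonal to all earlier columns. The equation for $i=l=j$ then gives $\|w_j\|=1$.

Multiplying (2) by $\Pi$ gives $\Pi W(\Gamma\odot H)=0$. The matrix $\Gamma\odot H$ vanishes outside $\mathcal A\times\mathcal A$, and by (6) it is positive definite on that block. So the active columns lie in the range of $C$ and are orthogonal to all idle columns. The active columns of (2) now read
$$CW_{\mathcal A}\Sigma_{\mathcal A\mathcal A}=W_{\mathcal A}(\Gamma\odot H)_{\mathcal A\mathcal A}.$$
For active $j<l$, the inner product of column $j$ with $w_l$ gives $s_jH_{lj}=s_lH_{lj}$. Thus $H$ is diagonal and $Cw_j=\mu_jw_j$. The converse follows by substitution in (2).

**Part (b).** Write any $W$ as $Y+Z$ with $Z=\Pi W$. By (1) and (6),
$$\mathcal J(W)=\mathcal J(Y)+\langle\Gamma\odot Z^\top Z,H\rangle\ge\mathcal J(Y)\ge\alpha_n\lambda_r\|I-\Pi-YY^\top\|_F^2 .\tag{7}$$
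Hence the minimum is attained, necessarily at a stationary point. At a stationary point,
$$\mathcal J_i=\operatorname{tr}C-\sum_{j\le i}\mu_j\ge\operatorname{tr}C-\sum_{j\le i}\lambda_j .$$
Equality holds for all $i$ exactly when $\mu_j=\lambda_j$ for all $j$, and $U_1$ achieves this.

**The Hessian.** Fix a stationary $W$. Complete its active columns to an orthonormal eigenbasis of the range of $C$ by $r-p$ vectors $g_a$, with eigenvalues $\nu_a>0$. Write column $h$ of a perturbation $\Delta$ as
$$\sum_{j\in\mathcal A}x_{jh}w_j+\sum_ay_{ah}g_a+\zeta_h,\qquad\zeta_h\in\ker C .$$
In the sums below, $j,l$ run over $\mathcal A$ and $b$ runs over $\mathcal I$. Put $x_j=(x_{jb})_b$ and $y_a=(y_{ab})_b$. The quadratic form of $K_h$, which involves only the coordinates $b<h$, is
$$\kappa_h(\xi)=\sum_{i<h}\alpha_i\Big(\big\|\sum_{b\le i}\xi_bw_b\big\|^2-2\sum_{b\le i}\xi_b^2\Big).$$

By (1), the second-order term of $\mathcal J(W+\Delta)$ is
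$$\begin{aligned}q(\Delta)={}&\langle\Gamma\odot G-2\Sigma,\Delta^\top C\Delta\rangle+\langle\Gamma\odot H,\Delta^\top\Delta\rangle\\&+\langle\Gamma\odot(W^\top\Delta+\Delta^\top W),\,W^\top C\Delta+\Delta^\top CW\rangle .\end{aligned}$$
The first two terms add up to
$$\sum_js_j\Big[\sum_l(\mu_j-\mu_l)x_{lj}^2+\sum_a(\mu_j-\nu_a)y_{aj}^2+\mu_j\|\zeta_j\|^2\Big]+\sum_j\mu_j\kappa_{n+1}(x_j)+\sum_a\nu_a\kappa_{n+1}(y_a).$$
The third equals
$$4\sum_js_j\mu_jx_{jj}^2+2\sum_{j<l}s_l(x_{jl}+x_{lj})(\mu_jx_{jl}+\mu_lx_{lj})+2\sum_{j,b}\Gamma_{jb}\mu_jx_{jb}(x_{jb}+w_b^\top\zeta_j).$$
Using $\Gamma_{jb}=\sum_{i\ge\max(j,b)}\alpha_i$ and completing squares, we find
$$\begin{aligned}q={}&4\sum_js_j\mu_jx_{jj}^2+\sum_{j<l}\Big[s_l(\mu_j+\mu_l)(x_{jl}+x_{lj})^2+(s_j-s_l)(\mu_j-\mu_l)x_{lj}^2\Big]\\&+\sum_{j,a}s_j(\mu_j-\nu_a)y_{aj}^2+\sum_a\nu_a\kappa_{n+1}(y_a)\\&+\sum_j\mu_j\Big[\kappa_j(x_j)+\sum_{i\ge j}\alpha_i\big\|\zeta_j+\sum_{b\le i}x_{jb}w_b\big\|^2\Big].\end{aligned}\tag{8}$$
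The inner sum over $i\ge j$ can be made zero without changing $\kappa_j(x_j)$, by taking $x_{jb}=0$ for $b>j$ and $\zeta_j=-\sum_{b<j}x_{jb}w_b$. Consequently,
$$q\ge0\iff\text{(i) holds and the matrices listed in (ii) are positive semidefinite.}\tag{9}$$

**Part (c), necessity.** Let $W$ be a local minimizer. Then (i) follows from (9).

Multiply the idle columns by $\tau<1$. The new point is stationary and has the same value of $\mathcal J$, so it is also a local minimizer when $\tau$ is close to 1. Applying (9) at this point gives, for each $j$ listed in (ii),
$$\tau^2K_j-2(1-\tau^2)\operatorname{diag}(s_b-s_j)_{b\in\mathcal I,\,b<j}\succeq0 .$$
Hence $K_j\succ0$.

**Part (c), sufficiency.** Assume (i) and (ii), and suppose first that $p<r$. Then $K_{n+1}\succ0$, so every idle column is nonzero.

Suppose that the last bracket of (8) vanishes. Then $x_{jb}=0$ for $b<j$, since $K_j\succ0$. The term $i=j$ gives $\zeta_j=0$, and the later terms successively give $x_{jb}=0$ for $b>j$. It follows that $q(\Delta)=0$ exactly when:

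- $x_j=0$, $y_a=0$ and $\zeta_j=0$ for all $j\in\mathcal A$ and all $a$;
- for $j,l\in\mathcal A$ we have $x_{jl}=-x_{lj}$, and this entry vanishes unless $\mu_j=\mu_l$;
- for $j\in\mathcal A$ we have $y_{aj}=0$ unless $\nu_a=\mu_j$.

Let $\mathcal M$ consist of the matrices obtained from $W$ by applying to the active columns an orthogonal matrix commuting with $C$, and replacing the idle columns by any vectors in $\ker C$. It is the product of a compact group orbit and a linear space, hence a closed submanifold. Its tangent space at $W$ is exactly the null space just described. All its points are stationary and have the value $\mathcal J(W)$.

For $\widetilde W$ near $W$, let $W'$ be a nearest point of $\mathcal M$. Then $\Delta=\widetilde W-W'$ is normal to $\mathcal M$ at $W'$. Since $q$ is positive definite on the normal space at $W$, continuity shows that $\nabla^2\mathcal J[\Delta,\Delta]$ lies between two fixed positive multiples of $\|\Delta\|_F^2$ on the segment from $W'$ to $\widetilde W$. Integrating, and using that $\nabla\mathcal J$ is locally Lipschitz, we get
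$$\mathcal J(\widetilde W)-\mathcal J(W)\asymp\operatorname{dist}(\widetilde W,\mathcal M)^2\asymp\|\nabla\mathcal J(\widetilde W)\|_F^2 ,\tag{10}$$
where $\asymp$ denotes two-sided bounds with positive constants. Thus $W$ is a local minimizer.

If $p=r$, let $h=\max\mathcal A$. For $i\ge h$ we have $\mathcal J_i(W)=0$, the least possible value. The remaining sum $\sum_{i<h}\alpha_i\mathcal J_i$, if nonempty, is an IRE in the first $h-1$ columns. It has $r-1$ active columns and the same matrices $K_1,\dots,K_h$, so the previous case applies to it.

**Part (d).** Under the hypothesis, every nonempty $K_j$ has a negative diagonal. If $q\ge0$, then (9) forces the matrices listed in (ii) to be empty. So $\mathcal A=\{1,\dots,p\}$, with $p=n$ or $p=r$. By (i) and part (b), $W$ is a global minimizer.

**Part (e).** If $C$ is nonsingular, idle columns vanish and (d) applies.

Otherwise take a unit vector $v\in\ker C$ and any set $\mathcal A$ of $p\le r$ indices. Place $u_1,\dots,u_p$ in these positions, in order, and $\tau v$ in all others. The coefficient of $\tau^2$ in $K_j$ is a principal submatrix of the matrix $\Gamma$ formed from $\alpha_1,\dots,\alpha_{j-1}$, so it is positive definite. Thus (ii) holds for large $\tau$. The choice $\mathcal A=\emptyset$ is not globally optimal. ■

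## Appendix B: Proof of Theorem 2

Two tools are used here and in Appendix C.

**LEMMA 1** (Absil et al., 2005, Theorem 3.2). *Let $\phi$ be real analytic on a Euclidean space, and let $(x_k)$ be bounded. Suppose that, for some $c>0$ and all large $k$,*
$$\phi(x_k)-\phi(x_{k+1})\ge c\|\nabla\phi(x_k)\|\,\|x_{k+1}-x_k\|,$$
*and that $\phi(x_{k+1})=\phi(x_k)$ implies $x_{k+1}=x_k$. Then $(x_k)$ converges.*

The second is a form of the standard stable manifold argument (cf. Lee et al., 2019).

**LEMMA 2.** *Let $f$ be a $C^1$ self-map of a smooth submanifold of a Euclidean space, under which preimages of null sets are null.*

*(a) The points whose orbits converge to a fixed point at which $Df$ has spectral radius above 1 form a null set.*

*(b) Let $Df$ have spectral radius $\rho<1$ at a fixed point $x_*$. For almost every $x$ whose orbit converges to $x_*$, we have $\limsup_k\|f^k(x)-x_*\|^{1/k}=\rho$.*

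*Proof.* Work in a chart centered at a fixed point with spectral radius $\rho$, and let $0<\theta<\rho$. Split the space into invariant subspaces $\mathcal E_+\oplus\mathcal E_-$, where $\mathcal E_+$ belongs to the eigenvalues of modulus $\rho$. Choose $\theta<a<b<\rho$ and norms for which $Df(0)$ has norm at most $a$ on $\mathcal E_-$ and stretches by at least $b$ on $\mathcal E_+$. Use the maximum of these two norms. Take an open ball $\mathcal B$ on which $f-Df(0)$ is $\epsilon$-Lipschitz, with $a+\epsilon<b-\epsilon$.

Let $\mathcal S$ be the set of points whose orbits stay in $\mathcal B$ and are $O(\theta^k)$. Suppose that the difference $d$ of two points of $\mathcal S$ has $\|d_+\|>\|d_-\|$. This inequality persists under $f$, and $\|d_+\|$ is multiplied by at least $b-\epsilon>\theta$ at each step, a contradiction. So $\mathcal S$ is a Lipschitz graph over a subset of $\mathcal E_-$. Hence $\mathcal S$ and $\bigcup_kf^{-k}(\mathcal S)$ are null.

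For (a), take $\theta=1$ and cover the fixed points in question by countably many such balls. An orbit converging to one of these points eventually stays in one ball. For (b), taking all rational $\theta\in(0,\rho)$ gives the lower bound. The upper bound follows by using norms in which $\|Df(0)\|$ is arbitrarily close to $\rho$. ■

A rational map whose Jacobian determinant is not identically zero is a local diffeomorphism outside a closed null set. It therefore has the preimage property required in Lemma 2.

**Part (a).** If $\|W\|_F\le R$, then $\mathcal J(W)\le J_0:=s_1(1+R^2)^2\operatorname{tr}C$. By (7), the set
$$\Omega=\{W:\mathcal J(W)\le J_0,\ \|\Pi W\|_F\le R\}$$
lies in a Frobenius ball of some radius $R_1$. On the ball of radius $R_1+1$, let $L$ bound $\|\nabla\mathcal J\|_F$ and the operator norms of $\nabla^2\mathcal J$ and $2\Gamma\odot H$. By (7) and (2), both $R_1$ and $L$ can be chosen independently of $m$. Put $\eta_0=1/L$.

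A step from $W_{(k)}\in\Omega$ has length at most 1. Hence
$$\mathcal J(W_{(k+1)})\le\mathcal J(W_{(k)})-\tfrac\eta2\|\nabla\mathcal J(W_{(k)})\|_F^2 .\tag{11}$$
Also, by (2),
$$\Pi W_{(k+1)}=\Pi W_{(k)}\,(I-2\eta\,\Gamma\odot H_{(k)}).\tag{12}$$
The last factor lies between $0$ and $I$, so neither the Frobenius norm nor the spectral norm of $\Pi W_{(k)}$ increases. The iterates therefore stay in $\Omega$. They converge by Lemma 1, and the limit is stationary by (3).

If $\|\Pi W_{(0)}\|_2<\sqrt2$, all idle columns of the limit have norm below $\sqrt2$. By Theorem 1(d), either the limit is a global minimizer or the derivative of the map (3) there has an eigenvalue above 1. This map is polynomial, and its derivative at $0$, namely $\Delta\mapsto\Delta+4\eta C\Delta\Sigma$, is invertible. Lemma 2(a) applies.

**Part (b).** Let $W$ be a local minimizer with $p<r$ and $\|W\|_F<R$. Put $d_k=\mathcal J(W_{(k)})-\mathcal J(W)$. While the iterates remain in a neighborhood where (10) holds, (10) and (11) give, for some $c\in(0,1)$,
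$$d_k\ge0,\qquad d_{k+1}\le(1-c)d_k,\qquad\|W_{(k+1)}-W_{(k)}\|_F=O(\sqrt{d_k}).$$
The total path length up to a first exit is thus $O(\sqrt{d_0})$. So orbits that start close enough to $W$ never exit, and their limits have the value $\mathcal J(W)$.

Apply this to $W=[u_1\cdots u_{n-1}\ \ \tau u_m]$ with $\tau$ slightly above $\sqrt2$. By Theorem 1 it is a non-global local minimizer, and $\|\Pi W\|_2=\tau$.

**Part (c).** Let $m\ge r+n$. Write $\Pi W_{(0)}=OZ_0$, where $O$ has $n$ orthonormal columns in $\ker C$ and $Z_0=(W_{(0)}^\top\Pi W_{(0)})^{1/2}$. Put $Y_k=[u_1\cdots u_r]^\top W_{(k)}$.

By (12), $\Pi W_{(k)}=OZ_k$ for $n\times n$ matrices $Z_k$. By (2), the pair $(Y_k,Z_k)$ follows (3) in the fixed dimension $r+n$. By the law of large numbers, $(Y_0,Z_0)\to(0,\tau I)$ in probability.

If $\tau<\sqrt2$, the claim follows from (a), since $W_{(0)}$ has a density. If $\tau>\sqrt2$, then $(0,\tau I)$ is a local minimizer with $p=0$ and $K_{n+1}=(\tau^2-2)\Sigma$. By the argument in (b), nearby orbits converge to stationary points of value $s_1\operatorname{tr}C$. Such points have no active column. ■

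## Appendix C: Proof of Theorem 3

We show that, after a change of variables, COPA is alternating least squares for the nested low-rank objective of Ryu et al. (2024). Step 2 parallels the description of stationary points by Oftadeh et al. (2020), and is proved here for all weights. Step 4 uses Lemma 1 in the way that Uschmajew (2015) did for rank-one approximation.

**Step 1: a decreasing quantity.** The columns of $C^{1/2}W_{(k)}$ lie in the range of $C$. We identify this range with $\mathbb R^r$, on which $C\succ0$. By (4), the matrices $C^{1/2}W_{(k)}$ evolve under
$$T(V)=CV\Sigma(\Gamma\odot V^\top V)^{-1}.$$
By (6), $T$ is smooth on matrices with no zero column. It preserves rank, and $T(VD)=T(V)D^{-1}$ for invertible diagonal $D$. In particular, (4) is well defined.

Let $V_k$ be $C^{1/2}W_{(k)}$ with normalized columns. Then
$$T(V_k)=V_{k+1}D_k\tag{13}$$
with positive diagonal $D_k$. The $D_k$ are bounded, because $T$ is continuous on the compact set of matrices with unit columns.

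Define
$$F(A,B)=\sum_i\alpha_i\|C-AE_iB^\top\|_F^2 .$$
Then $F(A,B)=F(B,A)=F(AD,BD^{-1})$. As a function of $A$, $F$ is quadratic with minimizer $T(B)$, and
$$F(A,B)-F(T(B),B)=\operatorname{tr}\big[(A-T(B))(\Gamma\odot B^\top B)(A-T(B))^\top\big].\tag{14}$$

Put $f_k=F(T(V_k),V_k)$. Apply (14) with $A=V_k$ and $B=V_{k+1}D_k$, for which $T(B)=V_{k+2}D_{k+1}D_k^{-1}$. With (6), this gives
$$f_k-f_{k+1}\ge\lambda_{\min}(\Gamma)\,e_k^2,\qquad e_k:=\|V_kD_k-V_{k+2}D_{k+1}\|_F .\tag{15}$$
Since $f_k\ge0$, we have $e_k\to0$. Comparing column lengths gives $D_{k+1}-D_k\to0$.

**Step 2: accumulation points.** Let $(V,V',D)$ be an accumulation point of $(V_k,V_{k+1},D_k)$. Denote the unit columns by $v_j,v_j'$, and write $D=\operatorname{diag}(\sigma_j)$. Equation (13) at $k$ and $k+1$, together with $e_k\to0$, gives
$$s_jCv_j=\sum_l\Gamma_{jl}\sigma_l(v_l^\top v_j)v_l',\qquad s_jCv_j'=\sum_l\Gamma_{jl}\sigma_l(v_l'^\top v_j')v_l .\tag{16}$$

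Fix $j$. For $h>j$, evaluate $v_j'^\top Cv_h$ from each of the two equations and compare. The terms with $l\le j$ cancel, leaving
$$\sum_{l>j}\Big(\Gamma_{hl}-\frac{s_hs_l}{s_j}\Big)(v_h^\top v_l)\,\big[\sigma_l\,v_l'^\top v_j'\big]=0\qquad(h>j).$$
The matrix $(\Gamma_{hl}-s_hs_l/s_j)_{h,l>j}$ is a Schur complement in a principal submatrix of $\Gamma$, so it is positive definite. By (6), so is its Hadamard product with the Gram matrix $(v_h^\top v_l)_{h,l>j}$. Hence $\sigma_lv_l'^\top v_j'=0$ for $l>j$. By symmetry, $\sigma_lv_l^\top v_j=0$ for $l>j$.

If $\sigma_j>0$, all terms with $l\ne j$ in (16) therefore vanish. We get $Cv_j=\sigma_jv_j'$ and $Cv_j'=\sigma_jv_j$, so $(C+\sigma_jI)(v_j-v_j')=0$. Thus $v_j=v_j'$ is an eigenvector with eigenvalue $\sigma_j$, and it is orthogonal to the earlier columns.

Each diagonal entry of $D_k$ is now a bounded sequence with increments tending to zero and finitely many accumulation values. Hence $D_k$ converges.

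**Step 3: no column collapses.** Put $\operatorname{vol}V=\det(V^\top V)^{1/2}$, so that $0<\operatorname{vol}V_k\le1$. Hadamard's inequality gives $\det(\Gamma\odot V_k^\top V_k)\le\det\Sigma$. By (13),
$$\operatorname{vol}(V_{k+1})\det D_k\ge\operatorname{vol}(CV_k)\ge\lambda_r^n\operatorname{vol}V_k .$$
If $\det D_k\to0$, the volume would eventually at least double at every step, which is impossible. So all $\sigma_j$ are positive. By Step 2, $V_{k+1}-V_k\to0$, and every accumulation point of $V_k$ consists of orthonormal eigenvectors.

**Step 4: convergence.** Put $\xi_k=(T(V_k),V_k)$. At $\xi_k$, the gradient of $F$ in the first argument is zero. Its gradient in the second argument is $O(e_k)$, by (14) and the boundedness of $D_k$ and $D_k^{-1}$.

Normalizing columns in the definition of $e_k$ gives $\|V_{k+2}-V_k\|_F=O(e_k)$. Since $T$ is Lipschitz on matrices with unit columns, also $\|\xi_{k+2}-\xi_k\|=O(e_k)$. By (15), Lemma 1 applies to the polynomial $F$ and the sequence $(\xi_{2k})$. Hence $V_{2k}$ converges, and so does $V_k$.

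For $k\ge1$, the columns of $\widehat W_{(k)}$ are the images of those of $V_k$ under $v\mapsto C^{-1/2}v/\|C^{-1/2}v\|$. This diffeomorphism of the sphere fixes the unit eigenvectors. The two sequences thus have the same limit and the same convergence factor. This proves (a).

**Step 5: linearization.** Let $\widehat T$ be $T$ followed by normalization, acting on the manifold of rank-$n$ matrices with unit columns. Let $V$ consist of orthonormal eigenvectors with eigenvalues $\mu_1,\dots,\mu_n$, so that $\widehat T(V)=V$. Let $g_a$ be the remaining $r-n$ orthonormal eigenvectors, with eigenvalues $\nu_a$.

A tangent vector $\Delta$ has coordinates $x=V^\top\Delta$, with zero diagonal, and $y_{aj}=[g_a^\top\Delta]_j$. We have
$$T(V+\Delta)=C\big[V+\Delta-V\big(\Gamma\odot(x+x^\top)\big)\Sigma^{-1}\big]+O(\|\Delta\|^2).$$
To first order, normalization divides column $j$ by $\mu_j$. So $D\widehat T$ multiplies $y_{aj}$ by $\nu_a/\mu_j$. For $j<l$, with $t=s_l/s_j\in(0,1)$ and $\rho=\mu_l/\mu_j$, it acts by
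$$\begin{bmatrix}x_{lj}\\x_{jl}\end{bmatrix}\mapsto\begin{bmatrix}(1-t)\rho&-t\rho\\-1/\rho&0\end{bmatrix}\begin{bmatrix}x_{lj}\\x_{jl}\end{bmatrix}.$$
This block has characteristic polynomial $\chi(\omega)=\omega^2-(1-t)\rho\,\omega-t$ and spectral radius $z(t,\rho)$. Since $\chi(1)=(1-t)(1-\rho)$, the numbers $z-1$ and $\rho-1$ have the same sign.

All these blocks are invertible. Together with $T(VD)=T(V)D^{-1}$, this shows that the rational map $T$ has an invertible derivative at $V$. So preimages of null sets under $T$ are null. The same holds for $\widehat T$, because a set of normalized matrices is null exactly when the set of all their positive column rescalings is null. Likewise, null sets of $V_0$ correspond to null sets of $W_{(0)}$.

If $(\mu_1,\dots,\mu_n)\ne(\lambda_1,\dots,\lambda_n)$, then either $\nu_a>\mu_j$ for some $a,j$, or $\mu_l>\mu_j$ for some $j<l$. In both cases $D\widehat T$ has spectral radius above 1. Lemma 2(a) and Theorem 1(b) give (b).

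Finally, for $0<t,\rho<1$ we have $z<1$ and $\chi'(z)>0$, and
$$\frac{\partial z}{\partial t}=\frac{1-\rho z}{\chi'(z)}>0,\qquad\frac{\partial z}{\partial\rho}=\frac{(1-t)z}{\chi'(z)}>0 .$$
Under the hypothesis of (c), the largest block radius at $V=[\pm u_1\cdots\pm u_n]$ is therefore attained at an adjacent pair $l=j+1$. The spectral radius of $D\widehat T$ at each of these $2^n$ points is thus $\rho_*$, and Lemma 2(b) gives (c). ■
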